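# Nearly Bayes-Optimal Regret in the Multi-fidelity Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Bayesian $K$-armed bandit whose arms can be examined at $M$ fidelities of differing cost and bias. A cheap play may earn the arm's reward, as in advertising, earn nothing, as in simulation, or incur a fee, as in a laboratory test. The Bayes-optimal strategy solves a dynamic program of size exponential in $K$. We give a strategy, MF-Top3, that solves only one-arm problems. Its Bayes regret is at most $12M+3$ times the optimum when the experimenter decides when to stop, and at most $24M+6$ times the optimum under a fixed capital. These bounds have no additive term. They hold for every prior with independent arms, every number of arms, all costs and every capital. With one fidelity, we obtain a $15$-approximation to the Bayes risk of sequential ranking and selection. We also show that no index strategy attains any constant factor, and that a factor of order $M$ is unavoidable when an arm's fidelity is chosen from its own data.

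## 1 Introduction

Gittins' theorem [1] completely solves the discounted Bayesian bandit with independent arms. It reduces the problem to one-arm calculations, and the resulting strategy is optimal for every prior. The theorem requires that there be only one way to play each arm.

Kandasamy, Dasarathy, Schneider and Póczos [2] introduced a bandit with several ways: each arm has cheap, biased approximations, called fidelities. They bounded the regret of their algorithm, MF-UCB, for large capital, assuming that every fidelity earns the arm's true reward. They left open the settings in which this assumption fails. One was a mining robot whose simulations produce no gold. Another was a clinical trial in which a bad treatment does little harm at low fidelity.

Approximations matter most when capital is too scarce to test every arm properly, and asymptotic guarantees say little in that regime. One would like a tractable strategy that is close to the best possible for the given problem and the given capital. Closeness should be measured in regret. A strategy that earns $99\%$ of the optimal reward can have regret linear in the capital while the optimal regret stays bounded.

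We obtain such a strategy for all of these settings. The contributions are as follows.

1. A **model** of regret that contains the advertising problem of [2], its two open settings, and pure exploration. An arm's value and its approximations may have any joint distribution.
2. An **algorithm**, MF-Top3, which plays a leader, a challenger or an optimistic arm. Each action is chosen at a rate inversely proportional to its expected regret.
3. A **guarantee** that its Bayes regret is within a factor $O(M)$ of the optimum on every instance, with **lower bounds** for index strategies and for local choices of fidelity.

### Related Work

Work on the model of [2] has been frequentist. Wang et al. [3] give rates for a regret in which rewards are counted per play. Poiani et al. [4] identify the best arm at optimal cost as the error probability tends to zero. The classical Bayesian guarantees of Lai [5] and Russo [6] are also asymptotic.

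Sequential ranking and selection with sampling costs is the case $M=1$ of our pure exploration setting. Chick and Frazier [7] develop heuristics for it, and Hay et al. [8] show that optimal strategies need not be index strategies. Exact optimisation is NP-hard even when one sample, at an arm-dependent cost, reveals an arm [9].

Known constant-factor approximations for such problems concern the reward, the net payoff or the total cost of the selection [9–13]. They give no multiplicative bound on regret. Greedy methods for active learning lose a logarithmic factor that depends on the prior [14]. The analysis of Thompson sampling in [15] counts suboptimal plays without weighting them by their gaps. To our knowledge, no constant-factor approximation to the Bayes risk of ranking and selection was known.

We borrow four ideas. One of our potentials is Whittle's relaxation [16], in the surrogate-value form of [11]. Leaders and challengers come from top-two sampling [6]. Stopping at a rate inversely proportional to the current loss is due to Ma and Tzamos [17]. Choosing actions in inverse proportion to their cost goes back to Pitt's vertex cover algorithm [18]. The new step is to show that top-two sampling makes progress whenever the argument based on Whittle's relaxation fails to.

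## 2 The Bayesian $K$-armed Multi-fidelity Bandit

There are $K\ge2$ arms. Arm $k$ has an unknown value $\mu_k$ and, for each fidelity $m\le M$, a stream of real observations $X^{(m)}_{k,1},X^{(m)}_{k,2},\dots$. The $i$th play of $(k,m)$ reveals $X^{(m)}_{k,i}$ and uses $\lambda^{(m)}>0$ units of capital. Let $\mu_\star=\max_k\mu_k$, and let $k_\star$ be the first arm attaining it.

**Assumption 1.** The collections $\big(\mu_k,(X^{(m)}_{k,i})_{m,i}\big)$ have known laws and are independent across arms. Each $\mu_k$ is integrable.

The model of [2] arises when each arm draws $M$ distributions from a prior that respects the bias bounds, and its streams are i.i.d. given those distributions. We need neither bias bounds nor i.i.d. streams. For example, a stream may be a learning curve.

**Regret of a play:** A play of $(k,m)$ incurs regret
$$r_k^{(m)}=a^{(m)}(\mu_\star-\mu_k)+b^{(m)}\mu_\star+c^{(m)}. \tag{1}$$
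For each $m$, the three coefficients are nonnegative and not all zero. If some $b^{(m)}>0$, we require all values to be nonnegative. The proof of Theorem 1 also allows the coefficients to depend on $k$.

| Setting | $r_k^{(m)}$ |
|---|---|
| Advertising | $\lambda^{(m)}(\mu_\star-\mu_k)$ |
| Mining | $\lambda^{(m)}\mu_\star$ for $m<M$, and $\lambda^{(M)}(\mu_\star-\mu_k)$ for $m=M$ |
| Clinical trial | $a^{(m)}(\mu_\star-\mu_k)+c^{(m)}$, with $a^{(m)}$ small for $m<M$ |
| Pure exploration | $\lambda^{(m)}$ |

**Regret of a strategy:** In the *open-ended* problem, a strategy $\mathcal A$ makes an almost surely finite number $N$ of plays $(I_t,m_t)$. It then commits to an arm $\hat k$, which is deployed for $\Lambda$ units. Its regret is
$$R(\Lambda,\mathcal A)=\mathbb E\Big[\sum_{t=1}^N r_{I_t}^{(m_t)}+\Lambda(\mu_\star-\mu_{\hat k})\Big]. \tag{2}$$

In the *fixed-capital* problem, the strategy plays until it has used capital $\Lambda$. Its regret $\widetilde R(\Lambda,\mathcal A)$ is the expected sum of (1), with the last play charged pro rata. For advertising with nonnegative values, this differs from the Bayes average of the regret in [2] by at most $\max_m\lambda^{(m)}\,\mathbb E\mu_\star$. The fixed-capital problem needs one more condition.

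**Assumption 2.** We have $a^{(m)}+b^{(m)}\ge\lambda^{(m)}$ for all $m$, and some fidelity $m_0$ has $r_k^{(m_0)}=\lambda^{(m_0)}(\mu_\star-\mu_k)$.

Thus $m_0$ is the best way to exploit an arm. The condition holds for advertising and mining. After rescaling the regret, it holds for clinical trials whenever a fidelity minimising $a^{(m)}/\lambda^{(m)}$ has no fee.

We write $R_\star(\Lambda)$ and $\widetilde R_\star(\Lambda)$ for the infima over all strategies.

**Notation:** A state $s$ lists the entries revealed in each stream, and $\mathbb E_s$ is posterior expectation. For a function $f$ of the state, $Q_k^{(m)}f(s)$ is its expectation after one more play of $(k,m)$. Suppressing $s$, put
$$\bar\mu_k=\mathbb E_s\mu_k,\qquad G=\mathbb E_s\mu_\star,\qquad \Phi=G-\max_k\bar\mu_k,\qquad d^{(m)}=a^{(m)}+b^{(m)}.$$
The expected regret of a play is
$$\rho_k^{(m)}=d^{(m)}G-a^{(m)}\bar\mu_k+c^{(m)}\ \ge\ d^{(m)}\Phi+c^{(m)}. \tag{3}$$

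## 3 The Multi-Fidelity Top-Three (MF-Top3) Algorithm

Dividing the coefficients in (1) by $\Lambda$ reduces (2) to the case $\Lambda=1$. We describe and analyse the algorithm in these units. Committing immediately then has expected regret $\Phi$.

The **leader** $\ell$ is an arm with the largest posterior mean.

The **challenger** is a random arm. It is arm $k$ with probability
$$q_k=\frac{\mathbb E_s\big[(\mu_\star-\mu_\ell)\mathbf 1\{k_\star=k\}\big]}{\Phi}. \tag{4}$$
This is the share of the leader's regret that is due to arm $k$. Note that $q_\ell=0$ and $\sum_kq_k=1$.

The **optimist** is defined by a one-arm problem. In it, one may retire with reward $y$, commit to arm $k$, or play the arm and discount the future. Its value satisfies
$$\phi_k(s,y)=\max\left\{y,\ \bar\mu_k,\ \max_m\frac{a^{(m)}\bar\mu_k-c^{(m)}+Q_k^{(m)}\phi_k(s,y)}{1+d^{(m)}}\right\}. \tag{5}$$
Precisely, $\phi_k$ is the increasing limit of the iteration (5) started from $\max\{y,\bar\mu_k\}$. It depends only on the data of arm $k$. The optimist $o$ is an arm with the largest index
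$$\gamma_k=\sup\{y:\phi_k(s,y)>y\}.$$

> **Algorithm 1: MF-Top3.** Repeat until a commitment is made:
>
> 1. If $\Phi=0$, commit to $\ell$.
> 2. Set $w_k=\mathbf 1\{k=o\}+\mathbf 1\{k=\ell\}+2q_k$ and $Z=1/\Phi+\sum_{k,m}w_k/\rho_k^{(m)}$.
> 3. Draw one action: commit to $\ell$ with probability $1/(Z\Phi)$, or play $(k,m)$ with probability $w_k/(Z\rho_k^{(m)})$.

Under a fixed capital, we run Algorithm 1 while capital lasts. After committing, we play $\hat k$ at fidelity $m_0$.

**Computation:** Suppose that each arm has finitely many posterior states and possible values. Then $G$ and $q_k$ are computed from products of marginal distribution functions. The index $\gamma_k$ is the value of a linear program. Its variables are $y$ and a function $f$ on the states of arm $k$. It minimises $y$ subject to $f(s)\le y$ and to $f$ satisfying (5) with "$\ge$" at every state. This is correct because $\phi_k(\cdot,y)$ is the least function satisfying those inequalities.

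Each round therefore takes time polynomial in the sum of the sizes of the one-arm state spaces. Exact dynamic programming uses their product. For conditionally i.i.d. Bernoulli streams under a fixed capital, we may discard entries beyond $n=\lfloor\Lambda/\min_m\lambda^{(m)}\rfloor$. This leaves at most $(n+1)^{2M}$ states per arm.

## 4 Analysis

### 4.1 Regret Bound for MF-Top3

**Theorem 1.** *Under Assumption 1, MF-Top3 commits almost surely. Its plays at any one fidelity have expected total regret at most $12R_\star(\Lambda)$, and its commitment has expected regret at most $3R_\star(\Lambda)$. In particular,*
$$R(\Lambda,\text{MF-Top3})\le(12M+3)\,R_\star(\Lambda).$$

The factor does not involve the number of arms, the prior, the biases or the ratios between costs. With $M=1$ and pure exploration, (2) is the Bayes risk of ranking and selection under linear loss, and the factor is $15$.

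**Corollary 2 (Fixed capital).** *Under Assumptions 1 and 2, for every $\Lambda>0$,*
$$\widetilde R(\Lambda,\text{MF-Top3})\le(24M+6)\,\widetilde R_\star(\Lambda).$$

**Corollary 3 (Simple regret).** *Under Assumption 1, suppose some strategy uses expected capital at most $B>0$ and achieves $\mathbb E[\mu_\star-\mu_{\hat k}]\le\varepsilon$, where $\varepsilon>0$. Then MF-Top3, run for pure exploration with $\Lambda=B/\varepsilon$, uses expected capital at most $24MB$ and achieves $\mathbb E[\mu_\star-\mu_{\hat k}]\le6\varepsilon$.*

### 4.2 Lower Bounds

An *index strategy* scores each arm by a fixed function of its prior, its own observations, the costs and $\Lambda$. It plays the arm with the highest score, taking the smallest label in a tie. It may stop and commit by any rule.

A strategy has *local fidelities* if the fidelity used on an arm depends only on that arm's earlier plays and observations, and on independent randomness. The rule may be tailored to the whole prior, and arms may be selected in any way.

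**Theorem 4.**

*(a) For pure exploration with $M=1$, the ratio $R/R_\star$ of every index strategy is unbounded over instances.*

*(b) For every $M\ge3$, there is a two-armed advertising instance on which every strategy with local fidelities has $\widetilde R\ge\frac{M-1}{9}\widetilde R_\star>0$.*

Part (a) shows that no choice of index could by itself yield Theorem 1.

In advertising, MF-Top3 draws fidelities independently with probabilities proportional to $1/\lambda^{(m)}$. It can keep doing so after committing without changing its regret. Part (b) therefore shows that its dependence on $M$ is optimal among strategies with local fidelities.

## 5 Proof Sketches

### 5.1 Theorem 1

For a function $f$ of the state, and a state with $\Phi>0$, define
$$\mathcal Lf=\frac f\Phi+\sum_{k,m}\frac{w_k}{\rho_k^{(m)}}\big(f-Q_k^{(m)}f\big). \tag{6}$$
If $f$ is set to zero after commitment, one round decreases it by $\mathcal Lf/Z$ in expectation. One round has expected regret $(4M+1)/Z$. We therefore seek a nonnegative potential, comparable to the optimal regret, with $\mathcal Lf\ge1$.

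We combine the optimal remaining regret $V$ with its Whittle relaxation $U$. Which of them decreases is governed by
$$D=\mathbb E_s(G-\mu_\star)_+=\mathbb E_s(\mu_\star-G)_+,$$
which measures the uncertainty in the best value.

**Lemma 5.** *We have $0\le U\le V$. If $\Phi>0$, then $\mathcal LU\ge1-\min\{1,D/\Phi\}$.*

**Lemma 6.** *If $\Phi>0$, then $\mathcal LV\ge\frac12\min\{1,D/\Phi\}$.*

When $D$ is small relative to $\Phi$, the best value is roughly known and the task is to find an arm attaining it. The optimist makes progress on this search.

When $D$ is large, any strategy with regret much smaller than $\Phi$ must often examine the leader or a substantial share of the challengers. Our plays then supply observations that the optimal strategy would have paid for.

Together, the lemmas give $\mathcal L(U+2V)\ge1$. The function $V$ appears only in the analysis. Full proofs are in Appendix A.

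### 5.2 Theorem 4

For (a), we use a slow arm that is usually good and a fast arm that is usually bad. One fast arm should be examined before the slow arm, but many fast arms should be examined after it. An index cannot do both.

For (b), the useful fidelity for one arm depends on the value of the other. A local rule must search through the fidelities. Full proofs are in Appendix B.

## 6 Conclusion

With independent arms, one-arm calculations suffice to come within a factor $O(M)$ of the optimal Bayes regret. This holds at every capital, including in the settings left open in [2].

The algorithm needs the prior and $\Lambda$, and the guarantee is an average over that prior. Theorem 4(b) applies only to local fidelities. Whether an efficient strategy can remove the factor $M$ by coordinating fidelities across arms remains open.

## A Upper Bound

We take $\Lambda=1$ until Section A.4. We use two consequences of Assumption 1.

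**(F1)** The operators $Q_k^{(m)}$ commute, since the order of two plays does not affect which entries are revealed. They preserve posterior expectations of fixed integrable variables. The arms remain independent in every state.

**(F2)** Run a strategy from $s$. Given its history and the values of the arms it has played, the unplayed arms retain their joint law at $s$. Indeed, for a fixed set $S$ and step $t$, the event that exactly the arms in $S$ have been played is determined by their streams and the strategy's randomness.

Let $V_n(s)$ be the optimal regret from $s$ using at most $n$ plays. Then
$$V_0=\Phi,\qquad V_{n+1}=\min\Big\{\Phi,\ \min_{k,m}\big(\rho_k^{(m)}+Q_k^{(m)}V_n\big)\Big\}.$$
Let $V$ be the decreasing limit of $V_n$. Forcing a strategy to commit after $n$ plays adds at most $\mathbb E[(\mu_\star-\min_k\mu_k)\mathbf 1\{N>n\}]$ to its regret. This tends to zero, so $V=R_\star$ at the initial state.

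### A.1 Proof of Lemma 5

We first record the properties of the one-arm problem.

**Lemma 7.** *Fix a state $s$ and an arm $k$.*

*(i) There is a random variable $\kappa_k\le\gamma_k$ with mean $\bar\mu_k$ such that, for all $y$,*
$$\phi_k(s,y)=\mathbb E\max\{\kappa_k,y\}\le\mathbb E_s\max\{\mu_k,y\}.$$

*(ii) For all $m$ and $y$,*
$$0\le Q_k^{(m)}\phi_k-\phi_k\le\rho_k^{(m)}-d^{(m)}(G-\phi_k). \tag{7}$$

*(iii) If $y\le\gamma_k$, then either $\phi_k(s,y)=\bar\mu_k$, or the upper bound in (7) is an equality for some $m$.*

*Proof.* Let $\phi^n$ be the iterates of (5), and let $h=\mathbb E_s\max\{\mu_k,y\}$.

(i) We have $Q_k^{(m)}h=h$. Also $a^{(m)}\bar\mu_k-c^{(m)}\le d^{(m)}h$, because $\bar\mu_k\le h$, and $h\ge0$ whenever $b^{(m)}>0$. By induction,
$$\max\{y,\bar\mu_k\}\le\phi^n\le\phi^{n+1}\le h,$$
and each $\phi^n$ is convex, nondecreasing and $1$-Lipschitz in $y$. The limit inherits these properties and satisfies (5) by monotone convergence.

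The bounds give $\phi_k-y\to0$ as $y\to\infty$, and $\phi_k\to\bar\mu_k$ as $y\to-\infty$. Hence the right derivative of $\phi_k$ in $y$ is a distribution function $F$. For $\kappa_k\sim F$,
$$\mathbb E(\kappa_k-y)_+=\int_y^\infty(1-F(z))\,dz=\phi_k(s,y)-y.$$
This gives the representation and $\kappa_k\le\gamma_k$. Letting $y\to-\infty$ in the representation gives the mean.

(ii) The upper bound rearranges (5), using the identity in (3). For the lower bound, Jensen's inequality gives $Q_k^{(m)}\phi^0\ge\phi^0$. Suppose that $Q_k^{(m)}\phi^n\ge\phi^n$ in all states. By Jensen's inequality and (F1),
$$Q_k^{(m)}\phi^{n+1}\ge\max\left\{y,\ \bar\mu_k,\ \max_j\frac{a^{(j)}\bar\mu_k-c^{(j)}+Q_k^{(j)}Q_k^{(m)}\phi^n}{1+d^{(j)}}\right\}\ge\phi^{n+1}.$$
Now let $n\to\infty$.

(iii) The function $\phi_k-y$ is nonincreasing, so it is positive for $y<\gamma_k$. For such $y$, a term other than $y$ attains the maximum in (5). By continuity, this also holds at $y=\gamma_k$. ∎

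Take the $\kappa_k$ independent of one another and of the arms. Put
$$\kappa_\star=\max_k\kappa_k,\qquad Y_k=\max_{j\ne k}\kappa_j,\qquad U=G-\mathbb E\kappa_\star.$$
Replacing the $\kappa_k$ by the $\mu_k$ one at a time, Lemma 7(i) gives
$$\mathbb E\max\{\kappa_\star,y\}\le\mathbb E_s\max\{\mu_\star,y\}\quad\text{for all }y. \tag{8}$$
Letting $y\to-\infty$ shows that $U\ge0$. Since $\mathbb E\kappa_\star\ge\bar\mu_\ell$, we also have $U\le\Phi$.

For each $k$, we have $\mathbb E\kappa_\star=\mathbb E\phi_k(s,Y_k)$. A play of arm $k$ leaves the law of $Y_k$ unchanged and preserves $G$ in expectation. Therefore
$$U-Q_k^{(m)}U=\mathbb E\big[(Q_k^{(m)}\phi_k-\phi_k)(s,Y_k)\big]. \tag{9}$$
By (7), this lies between $0$ and $\rho_k^{(m)}-d^{(m)}U$. In particular, $\mathcal LU\ge0$ and $U\le\rho_k^{(m)}+Q_k^{(m)}U$. Induction now gives $U\le V_n$ for every $n$, so $U\le V$.

It remains to show that $\mathcal LU\ge1-D/\Phi$. We claim that for every $y\le\gamma_o$,
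$$\sum_m\frac{(Q_o^{(m)}\phi_o-\phi_o)(s,y)}{\rho_o^{(m)}}\ \ge\ 1-\frac{(G-\phi_o(s,y))_+}{\Phi}. \tag{10}$$
All terms on the left are nonnegative. If $\phi_o(s,y)=\bar\mu_o$, the right side is at most zero. Otherwise, by Lemma 7(iii), one term equals $1-d^{(m)}(G-\phi_o(s,y))/\rho_o^{(m)}$. The claim then follows from (3).

Since $o$ has the largest index, $Y_o\le\gamma_o$ almost surely. We may therefore average (10) over $y=Y_o$. As $\phi_o(s,Y_o)=\mathbb E[\kappa_\star\mid Y_o]$, Jensen's inequality and (8) give
$$\mathbb E(G-\phi_o(s,Y_o))_+\le\mathbb E(G-\kappa_\star)_+=U+\mathbb E(\kappa_\star-G)_+\le U+D.$$
Using (9) and $w_o\ge1$, we conclude that
$$\mathcal LU\ge\frac U\Phi+1-\frac{U+D}\Phi=1-\frac D\Phi.\qquad∎$$

### A.2 Proof of Lemma 6

Fix $s$ with $\Phi>0$. Throughout this proof, $\ell,q_k,w_k,\rho_k^{(m)},G,\Phi,D$ and all expectations refer to $s$.

Fix $n$, and let $\pi$ be a deterministic strategy attaining $v=V_n(s)$. It commits to an arm with the largest posterior mean at that time. We let it prefer $\ell$ in a tie.

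**Step 1: the value of one observation.** After observing the next entry of stream $(k,m)$, we can imitate $\pi$ and skip its first play of $(k,m)$, supplying the stored entry. The regret of every other action is unchanged. Hence
$$v-Q_k^{(m)}V(s)\ \ge\ \mathbb E\big[r_k^{(m)}\mathbf 1\{\pi\text{ plays }(k,m)\}\big]\ \ge\ 0. \tag{11}$$
Define
$$\Gamma_k=\sum_m\frac{v-Q_k^{(m)}V(s)}{\rho_k^{(m)}}\ \ge0.$$

**Step 2: regret stays large until enough arms are examined.** Call the part of the run before $\pi$ first plays $\ell$ or commits the *opening*. Consider any moment up to the end of the opening. Let $S$ be the set of arms played so far, and let $z=\sum_{k\in S}q_k$.

For every fixed set $S$ not containing $\ell$,
$$\max_{k\notin S}\mu_k\ \ge\ \mu_\ell+(\mu_\star-\mu_\ell)\mathbf 1\{k_\star\notin S\}.$$
By (4), the right side has expectation $\bar\mu_\ell+(1-z)\Phi=G-z\Phi$. The left side involves only unplayed arms, so (F2) gives
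$$\mathbb E[\mu_\star\mid\text{history}]\ \ge\ G-z\Phi. \tag{12}$$
This also holds if we condition in addition on the values of the arms in $S$.

Suppose that $\pi$ now plays an arm $k\notin S$ at fidelity $m$. The posterior mean of $k$ is still $\bar\mu_k$. By (12) and (3), the conditional expected regret of this play is at least
$$\rho_k^{(m)}-d^{(m)}z\Phi\ \ge\ (1-z)\rho_k^{(m)}. \tag{13}$$

**Step 3: overlap with the optimal strategy.** Let $x\in[0,1]$ be the total $q$-weight of the arms played in the opening. The opening ends in one of three ways:

- $A$: the strategy plays $\ell$;
- $B$: it commits to $\ell$;
- $C$: it commits to another arm.

Put $p=\mathbb P(A\cup B)$ and $e=\mathbb E[(\mu_\star-\mu_{\hat k})\mathbf 1_C]$.

Applying (11) and (13) to the first play of $\ell$ gives
$$\Gamma_\ell\ge\mathbb E[(1-x)\mathbf 1_A].$$

Next, list the distinct arms of the opening as $k_1,k_2,\dots$ in order of first play. Applying (11) and (13) to these first plays gives
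$$\sum_kq_k\Gamma_k\ \ge\ \mathbb E\sum_iq_{k_i}\Big(1-\sum_{j<i}q_{k_j}\Big)\ \ge\ \mathbb E\int_0^x(1-z)\,dz\ \ge\ \frac{\mathbb Ex}2.$$

Finally, $v$ is at least the expected regret of the commitment. Applying (12) on $B$ gives
$$v\ge\Phi\,\mathbb E[(1-x)\mathbf 1_B]+e.$$

Since $w_k\ge\mathbf 1\{k=\ell\}+2q_k$, the three bounds combine to give
$$\frac v\Phi+\sum_kw_k\Gamma_k\ \ge\ p+\mathbb E[x\mathbf 1_C]+\frac e\Phi\ =:\ \eta. \tag{14}$$

**Step 4: small overlap forces $D$ to be small.** The event $A\cup B$ is determined by arms other than $\ell$, so it is independent of $\mu_\ell$. Also,
$$(G-\mu_\star)_+\le(G-\mu_\ell)_+\le(G-\mu_\star)_++(\mu_\star-\mu_\ell).$$
It follows that
$$\mathbb E[(G-\mu_\star)_+\mathbf 1_{A\cup B}]\le p\,\mathbb E(G-\mu_\ell)_+\le p(D+\Phi). \tag{15}$$

On $C$, the arm $\hat k$ has been played, because $\pi$ prefers the unplayed leader to any other unplayed arm. Let $\mathcal H$ consist of the final history and the values of all played arms. On $C$, (12) gives
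$$G-\mu_\star\ \le\ G-\mu_{\hat k}\ \le\ x\Phi+\mathbb E[\mu_\star-\mu_{\hat k}\mid\mathcal H].$$
The right side is nonnegative, so
$$\mathbb E[(G-\mu_\star)_+\mathbf 1_C]\le\Phi\,\mathbb E[x\mathbf 1_C]+e. \tag{16}$$

Adding (15) and (16) yields $(1-p)D\le\eta\Phi$. If $\eta\le1/2$, then $p\le1/2$ and hence $\eta\ge D/(2\Phi)$. In either case,
$$\eta\ge\tfrac12\min\{1,D/\Phi\}.$$
As $n\to\infty$, the left side of (14) converges to $\mathcal LV(s)$. This proves the lemma. ∎

### A.3 Proof of Theorem 1

Let $\Psi=U+2V$, and set $\Psi=0$ after commitment. By Lemmas 5 and 6, we have $0\le\Psi\le3V\le3\Phi$, and $\mathcal L\Psi\ge1$ whenever $\Phi>0$.

A round with $\Phi>0$ thus decreases $\Psi$ by at least $1/Z$ in conditional expectation. Summing over these rounds and using monotone convergence,
$$\mathbb E\sum_t\frac1{Z_t}\le3R_\star.$$

In such a round, the expected regret from fidelity $m$ is
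$$\sum_k\frac{w_k}{Z\rho_k^{(m)}}\,\rho_k^{(m)}=\frac4Z.$$
The expected regret from commitment is $\Phi/(Z\Phi)=1/Z$. A round with $\Phi=0$ has no regret. This proves all three bounds.

It remains to check termination. We have $\Phi\le\mathbb E_s[\mu_\star-\min_k\mu_k]$, and the right side is a nonnegative martingale. So $\Phi$ is bounded along almost every run. By (3), $Z\Phi$ is then bounded along that run, and the commitment probability $1/(Z\Phi)$ is bounded away from zero. The conditional Borel–Cantelli lemma shows that the algorithm commits almost surely. ∎

### A.4 Proofs of Corollaries 2 and 3

Every play has nonnegative regret, and playing $\hat k$ at fidelity $m_0$ for the remaining capital costs at most $\Lambda(\mu_\star-\mu_{\hat k})$. Hence
$$\widetilde R(\Lambda,\text{MF-Top3})\le R(\Lambda,\text{MF-Top3}).$$

For Corollary 2 it now suffices to show that $R_\star\le2\widetilde R_\star$. Take any fixed-capital strategy $\mathcal A$. Let $\Lambda_k$ be the capital it assigns to arm $k$, counting the used part of its last play. Run $\mathcal A$, omit the last play if it would be incomplete, and commit to arm $k$ with probability $\Lambda_k/\Lambda$.

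The plays have expected regret at most $\widetilde R(\Lambda,\mathcal A)$. The commitment has expected regret $\mathbb E\sum_k\Lambda_k(\mu_\star-\mu_k)$. This is also at most $\widetilde R(\Lambda,\mathcal A)$, since Assumption 2 gives $r_k^{(m)}\ge\lambda^{(m)}(\mu_\star-\mu_k)$.

For Corollary 3, the hypothesis gives $R_\star(B/\varepsilon)\le2B$. Theorem 1 bounds the expected capital by $24MB$, and it bounds $(B/\varepsilon)\,\mathbb E[\mu_\star-\mu_{\hat k}]$ by $6B$. ∎

## B Lower Bounds

### B.1 Proof of Theorem 4(a)

Let each play cost $1$. Fix $n\ge1$, and put $\delta=1/(2n^2)$ and $\Lambda=n^2/\delta^2$. All values lie in $\{0,1\}$, and there are two types of arm.

- A *slow* arm has value $0$ with probability $\delta$. Its first $n-1$ observations are constant, and the rest equal its value.
- A *fast* arm has value $1$ with probability $\delta$. All its observations equal its value.

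Both instances below have one slow arm, with label $1$. Suppose that the slow arm is unrevealed, some fast arm is unplayed, and every played fast arm has value $0$. In such a state, any commitment has expected regret at least $\Lambda\delta^2=n^2$.

Let $g_0,\dots,g_{n-1}$ be the scores of the slow arm after $0,\dots,n-1$ plays. Let $g$ be the score of an unplayed fast arm.

*Case 1: $g_i\ge g$ for all $i$.* Use one fast arm. The index strategy either plays the slow arm $n$ times or commits without information, so $R\ge n$. One play of the fast arm identifies a best arm, so $R_\star\le1$.

*Case 2: $g_i<g$ for some $i$.* Use $n^2$ fast arms. The index strategy cannot reveal the slow arm while a fast arm remains unplayed. With probability at least $1/2$, all fast arms have value $0$. So with probability at least $1/2$, the strategy either makes at least $n^2$ plays or commits in a state of the kind above. Hence $R\ge n^2/2$.

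Another strategy reveals the slow arm first and examines the fast arms only if the slow arm has value $0$. This gives $R_\star\le n+\delta n^2=n+1/2$.

In both cases $R/R_\star\ge n/3$, and $n$ is arbitrary. ∎

### B.2 Proof of Theorem 4(b)

Let $n=M-2$, $h=1/(4n)$ and $\Lambda=n+1$.

Arm 1 has value $2Ih$, where $I\in\{1,\dots,n\}$ and $\mathbb P(I=i)=p_i\propto4^{-i}$. Every fidelity reveals it.

Arm 2 has value $(2i-1)h$ with probability $\epsilon_i=4^{i-n-1}$, for $1\le i\le n$. Otherwise it has value $1$, which happens with probability at least $2/3$.

The product $\beta=p_i\epsilon_ih$ does not depend on $i$. The fidelities are as follows.

- Fidelity $1$ costs $\beta/4$ and returns a constant on arm 2.
- Fidelity $i+1$, called *test $i$*, costs $1$ and reveals only whether $\mu_2=(2i-1)h$.
- Fidelity $M$ costs $\Lambda$ and reveals $\mu_2$.

**Upper bound on the optimum.** Learn $I$ at fidelity $1$, and then apply tests $I,I-1,\dots,1$ to arm 2. Switch permanently to arm 1 when a test is positive. If none is, stay on arm 2.

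After the first play, regret arises only if $\mu_2=(2(I-t)-1)h$ for some $t\ge0$. The gap is then $(2t+1)h$, and it is paid for $t+1$ units. Therefore
$$\widetilde R_\star\le\frac\beta4+n\beta\sum_{t\ge0}4^{-t}(2t+1)(t+1)=\frac\beta4+\frac{112}{27}n\beta\le\frac92n\beta.$$
Also $\widetilde R_\star>0$, since either arm is suboptimal with positive probability at the first play.

**Lower bound for local fidelities.** Fix the strategy's randomness. When $\mu_2=1$, the fidelities used on arm 2 follow a fixed sequence that does not depend on $I$. Let $t_i$ be the cost of this sequence up to and including its first use of test $i$ or fidelity $M$. Set $t_i=\infty$ if neither occurs.

Given $I=i$, the runs with $\mu_2=1$ and with $\mu_2=(2i-1)h$ coincide for the first $\min\{\Lambda,t_i\}$ units of capital. Each such unit spent on arm 2 contributes at least $p_i\epsilon_ih=\beta$ to the Bayes regret. Each such unit spent on arm 1 contributes at least $p_i\cdot\frac23\cdot\frac12\ge\beta$.

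Distinct tests cost one unit each, and fidelity $M$ costs $\Lambda>n$. So the $j$th smallest of the numbers $\min\{\Lambda,t_i\}$ is at least $j$. Averaging over the strategy's randomness,
$$\widetilde R\ \ge\ \beta\,\frac{n(n+1)}2\ \ge\ \frac{n+1}9\,\widetilde R_\star=\frac{M-1}9\,\widetilde R_\star.\qquad∎$$
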